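# When Does the Smoothed Highest Density Interval Cover the Response?

Claude

*Autonomous unpublished manuscript*

## Abstract

Methods that train prediction intervals with a soft coverage indicator target the highest density interval (HDI) of a smoothed law, that is, of the response plus independent noise. We ask whether this interval covers the response itself. For any fixed level, we prove that it does so for every response distribution if and only if the smoothing kernel is geometrically infinitely divisible. The Laplace kernel has this property, while the logistic and Gaussian kernels do not. For the logistic kernel used by CoCP, the worst-case miscoverage is exactly $2\alpha$ when $\alpha<1/2$. Under unimodality it lies between $1.044\alpha$ and $1.05\alpha$ when $\alpha\le0.2$. We also obtain finite-sample, distribution-free coverage of clean responses from noisy calibration labels. For any unknown symmetric noise, it suffices to split the miscoverage budget between the two tails uniformly at random. For unknown geometrically infinitely divisible noise, and for no other noise law, validity is always compatible with attaining the length of the noisy HDI asymptotically.

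## 1 Introduction

Conformal prediction [2] supplies marginal coverage, but short intervals require a well-placed center and a well-chosen radius. Su, Zhou and Luo [1] learn both with CoCP, which replaces the interval indicator by a logistic surrogate of temperature $\beta$. Its population target is the *smoothed HDI*, the shortest $(1-\alpha)$-interval of the conditional density convolved with a logistic kernel. For unimodal densities, under regularity conditions, they show that this target approaches the true HDI as $\beta\to0$. They remove the remaining bias by a final fitting step.

Training, however, takes place at a fixed temperature, which raises the question of the direction of the bias. The smoothed HDI covers $Y+\varepsilon$, where $\varepsilon$ is drawn from the kernel. *Does it also cover $Y$?* Adding noise spreads a distribution out, but it can also carry mass from outside an interval to inside it. The same question arises when the noise is real, as with measurement error or privatized labels.

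Our answer rests on a maximum principle. The center of the smoothed HDI maximizes smoothed coverage among all translates. For the Laplace kernel, true coverage equals smoothed coverage minus $\beta^2$ times its second derivative in the center, and this derivative cannot be positive at a maximum. Optimizing the center, a step introduced to shorten the interval, therefore also certifies its coverage.

The paper makes three contributions. (1) **A characterization of safe kernels.** The smoothed HDI is always conservative exactly for geometrically infinitely divisible kernels, with no assumption on shape, moments or temperature (Theorem 1). (2) **The price of the logistic kernel.** We determine its worst case exactly for general laws, and to within $0.006\alpha$ for unimodal laws (Theorem 2). (3) **Finite-sample coverage under unknown noise.** We give two procedures that cover the clean response with probability at least $1-\alpha$ without deconvolution, each with a converse (Theorems 3 and 4).

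## 2 Related Work

The closest earlier result is due to Einbinder et al. [3, Proposition 1]. In the spirit of Anderson's inequality [4], they prove that calibration under additive symmetric noise is conservative if $Y\mid X$ is symmetric and unimodal and the interval contains the median. They also give variants that impose further conditions on the interval or weaken the coverage bound. Cohen, Goldberger and Tirer [5] estimate the clean threshold by numerical deconvolution with a known or estimated kernel. Sesia, Wang and Tong [6] treat classification. Our finite-sample guarantees hold at the nominal level without shape assumptions on $Y\mid X$ or knowledge of the noise law. Unlike the result of [3], they require the same noise law at every $X$.

Geometric infinite divisibility was introduced by Klebanov, Maniya and Melamed [7]. These laws are the resolvent kernels of Lévy processes, and the link between resolvents and maximum principles is classical [8, 9]. Our Lemma 1 is a self-contained version of that link. The Laplace inversion formula is standard in deconvolution [10]. Our contribution is the connection to interval coverage, and the proof that conservativeness of shortest intervals at a single level forces the full maximum principle.

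Calibrating the two tails separately appears in [11]. Uniformly randomized thresholds are known to make p\*-values valid [12, Proposition 4.5]. Landau's tournament count [13] underlies the $1-2\alpha$ guarantee of the jackknife+ [14]. We combine these ideas with a decoupling step that turns comparisons between clean and noisy scores into a tournament.

## 3 The Geometry of Smoothed Intervals and a Maximum Principle

Let $K$ be a probability measure on $\mathbb R$, let $\varepsilon\sim K$ be independent of $Y$, and put $Z=Y+\varepsilon$. In regression, the law of $Y$ may be read as that of $Y\mid X=x$. Define
$$
\Gamma_0(m,h)=\mathbb P(|Y-m|\le h),\qquad \Gamma_K(m,h)=\mathbb P(|Z-m|\le h).
$$

**Definition 1 (Smoothed HDI).** A smoothed HDI is an interval $[m-h,m+h]$ such that $h$ is the least radius with $\max_{m'}\Gamma_K(m',h)\ge1-\alpha$ and $m$ attains this maximum.

Such an interval exists by tightness and upper semicontinuity. If $Z$ has no atoms, the smoothed HDIs are exactly the shortest closed intervals of $Z$-mass at least $1-\alpha$.

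**Definition 2 ([7]).** The law $K$ is *geometrically infinitely divisible* (GID) if for every $p\in(0,1)$ there is a probability measure $\nu_p$ with
$$
K=p\,\nu_p+(1-p)\,\nu_p*K. \tag{1}
$$

Equation (1) says that $\varepsilon$ is a sum of a geometric number of i.i.d. terms. By [7], $K$ is GID exactly when its characteristic function has the form $\widehat K=1/(1+\Psi)$, where $\Psi$ is the characteristic exponent of an infinitely divisible law.

**Examples.** The Laplace law, with $\widehat K(\xi)=1/(1+\beta^2\xi^2)$, is GID. So are the asymmetric Laplace, discrete Laplace, exponential and Linnik laws, and $\delta_0$. The logistic and Gaussian laws are not, since $\Psi$ grows at most quadratically. No nondegenerate compactly supported law is GID, since a nonzero geometric sum is unbounded.

**Balanced intervals.** Let $C$ be a random closed interval, possibly depending on covariates and training data, with $\varepsilon$ independent of $(C,Y)$. Call $C$ *balanced* if
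$$
\mathbb P(Z\in C+t)\le \mathbb P(Z\in C)\qquad\text{for all }t\in\mathbb R. \tag{2}
$$

**Proposition 1 (Balanced intervals are conservative).** *If $K$ is GID and $C$ is balanced, then $\mathbb P(Y\in C)\ge\mathbb P(Z\in C)$. For a Laplace kernel, it is enough that (2) holds for $t$ near zero.*

The center loss of CoCP is $-\mathbb P(|Z-m(X)|\le h(X))$. Suppose its sigmoid is replaced by the Laplace CDF and the class of centers is closed under adding constants. Proposition 1 then shows that hard marginal coverage is at least soft marginal coverage at *every local minimizer*, even when the model is misspecified.

## 4 Calibrating on Noisy Labels

Now suppose that we observe only $Z_i=Y_i+\varepsilon_i$ for $i\le n$, and that $K$ is unknown. The first procedure accepts any fitted center and radius.

> **Algorithm 1: Random tail split**
>
> **Require:** $(X_i,Z_i)_{i\le n}$; functions $\widehat m,\widehat h$ fitted on independent data; $r=\lfloor\alpha(n+1)\rfloor\ge2$.
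>
> 1. Set $\ell=\widehat m-\widehat h$ and $u=\widehat m+\widehat h$.
> 2. Let $Q_j^+$ be the $j$-th largest of the scores $Z_i-u(X_i)$, and $Q_j^-$ the $j$-th largest of $\ell(X_i)-Z_i$.
> 3. Draw $J$ uniformly from $\{1,\dots,r-1\}$, independently of the data.
> 4. **Return** $\widehat C(x)=[\ell(x)-Q^-_{r-J},\ u(x)+Q^+_J]$.

The second procedure works with scalar observations, such as residuals from a fitted center. Maximizing empirical coverage would give only approximate balance. We obtain exact balance by drawing candidate centers at random and scoring each on its own data.

Fix positive integers $n_0,M,B$ with $n_0+M(B+1)\le n$, and fix $\gamma\in(0,1]$. Set
$$
\delta=\sqrt{\frac{\log(2n_0)}{2n_0}},\qquad
\eta=2\delta+\frac1{n_0}+e^{-M(1-\alpha)\gamma/2}+\sqrt{\frac{\log M}{2B}}. \tag{3}
$$

> **Algorithm 2: Balanced selection**
>
> 1. If $\eta\ge\alpha$, **return** $\mathbb R$.
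> 2. Find a shortest closed interval containing at least $(1-\alpha+\eta)n_0$ of the first $n_0$ observations. Call its radius $h_0$, and set $\widehat h=(1+\gamma)h_0$.
> 3. From the remaining observations form $M$ disjoint blocks $(Z_{j,0},\dots,Z_{j,B})$.
> 4. Set $m_j=Z_{j,0}+\widehat hV_j$, with independent $V_j\sim\mathrm{Unif}[-1,1]$.
> 5. Let $\widehat m$ be the candidate $m_j$ with the largest count $\#\{1\le i\le B:|Z_{j,i}-m_j|\le\widehat h\}$, breaking ties uniformly.
> 6. **Return** $\widehat C=[\widehat m-\widehat h,\widehat m+\widehat h]$.

## 5 Theoretical Properties

We first treat the population target and then the two algorithms. All proofs are in Appendix A.

### 5.1 Coverage of the Smoothed HDI

**Theorem 1 (Characterization of safe kernels).** *Fix $\alpha\in(0,1)$ and a probability measure $K$ on $\mathbb R$. The following are equivalent.*

- *(a) $K$ is GID.*
- *(b) For every law of $Y$, every smoothed HDI $I$ satisfies $\mathbb P(Y\in I)\ge1-\alpha$.*
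- *(c) For every law of $Y$ with a bounded density, some smoothed HDI $I$ satisfies $\mathbb P(Y\in I)\ge1-\alpha$.*

The theorem applies at each $x$ separately. With a Laplace kernel, the population target therefore has conditional coverage at least $1-\alpha$ at every temperature, including a temperature $\beta(x)$ that varies with $x$.

**Theorem 2 (The logistic kernel).** *Let $K$ be logistic with any scale $\beta>0$, and let $I$ denote a smoothed HDI.*

- *(i) If $\alpha<1/2$, the supremum of $\mathbb P(Y\notin I)$ over all laws of $Y$ equals $2\alpha$. It is approached by symmetric bounded densities.*
- *(ii) If $\alpha\le0.2$, the supremum over bounded unimodal densities lies in $[1.044\,\alpha,\ 1.05\,\alpha]$.*

### 5.2 Finite-Sample Coverage and Length

**Theorem 3 (Unknown symmetric noise).** *Let $(X_i,Y_i)_{i\le n+1}$ be exchangeable. Let the $\varepsilon_i$ be i.i.d., symmetric about zero, and independent of these pairs.*

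*(i) Algorithm 1 satisfies*
$$
\mathbb P\bigl(Y_{n+1}\in\widehat C(X_{n+1})\bigr)\ge1-\frac r{n+1}\ge1-\alpha .
$$

*(ii) Suppose $n\ge2r-2$, $\ell=u=0$, and the noise has no atoms. If $J$ is drawn from any non-uniform law on $\{1,\dots,r-1\}$, the first inequality fails for some exchangeable responses.*

Let $L(p)$ be the least length of a closed interval of $Z$-mass at least $p$, with $L(p)=\infty$ if there is none.

**Theorem 4 (Unknown GID noise).** *Let $(Y_i,\varepsilon_i)_{i\le n+1}$ be i.i.d., with $\varepsilon_i\sim K$ independent of $Y_i$.*

*(i) If $K$ is GID and $Z$ has no atoms, Algorithm 2 satisfies*
$$
\mathbb P(Y_{n+1}\in\widehat C)\ge\mathbb P(Z_{n+1}\in\widehat C)\ge1-\alpha .
$$
*Moreover, $\mathrm{Len}(\widehat C)\le(1+\gamma)L(1-\alpha+2\eta)$ with probability at least $1-1/n_0$.*

*(ii) If $K$ is not GID, there is a bounded density for $Y$ with the following property. No possibly randomized intervals $C_n$ built from $Z_1,\dots,Z_n$ have asymptotic coverage at least $1-\alpha$ for both $Y_{n+1}$ and $Z_{n+1}$ while $\mathrm{Len}(C_n)\to L(1-\alpha)$ in probability.*

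**Remark 1 (Asymptotic length).** For large $n$, take
$$
n_0=\lfloor n/2\rfloor,\quad \gamma=n^{-1/3},\quad M=\Bigl\lceil\frac{2n^{1/3}\log n}{1-\alpha}\Bigr\rceil,\quad B=\Bigl\lfloor\frac n{2M}\Bigr\rfloor-1 .
$$
Then $\eta=O(n^{-1/3}\log n)$, so the length is at most $L(1-\alpha)+o_{\mathbb P}(1)$ whenever $L$ is right-continuous at $1-\alpha$. Statements about attaining the noisy HDI length refer to such levels, which include all but countably many. Under Laplace noise of unknown scale, $Z$ has a positive continuous density. The excess length is then $O_{\mathbb P}(n^{-1/3}\log n)$ for every level and every law of $Y$.

**Remark 2 (The length benchmark).** When the noise is unknown, the data might be noise-free, so a valid procedure must also cover $Z$. If its length converges in probability to a constant, that constant is therefore at least $L(1-\alpha)$.

**Remark 3 (Scope).** Theorem 2 concerns the population target of CoCP. The marginal guarantee in [1], which comes from calibration on clean labels, is unaffected. The probabilities in Theorems 3 and 4 are marginal and include the randomization of the algorithms.

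## 6 Closed-Form Illustrations

At nominal coverage $90\%$, the theorems give the following worst cases.

| Interval | Kernel or noise | Law of $Y$ | Worst-case coverage of $Y$ |
|---|---|---|---|
| Smoothed HDI | logistic | arbitrary | $80\%$ |
| Smoothed HDI | logistic | bounded unimodal | between $89.50\%$ and $89.56\%$ |
| Smoothed HDI | GID | arbitrary | at least $90\%$ |
| Algorithm 1 | unknown symmetric | arbitrary | at least $90\%$ |

The examples behind the first row are symmetric, and their smoothed HDI is the equal-tailed interval of $Z$. Ordinary split conformal calibration on noisy labels therefore also loses a factor of two on them.

Running the ordinary method at level $\alpha/2$ repairs this at a cost in length. If $Z$ is standard normal, the large-sample length rises from $3.29$ to $3.92$. The corresponding mean length for Algorithm 1 is $2\varphi(z_{0.9})/0.1\approx3.51$, where $\varphi$ is the normal density and $z_{0.9}$ its $0.9$-quantile.

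## 7 Conclusions

Whether the smoothed HDI always covers the response is decided by the kernel, and the criterion is geometric infinite divisibility. Replacing logistic by Laplace smoothing makes the population target conservative at every temperature. With noisy labels, randomizing the tail split gives validity for all symmetric noise, and balancing the center gives validity and asymptotic efficiency for GID noise.

Several limitations remain. The unimodal logistic constant is bracketed rather than determined. The constants in (3) are large, so Algorithm 2 shows what is attainable but needs very large samples, and we do not claim that its rate is optimal. We have not tested how a Laplace kernel affects neural network training.

## Appendix A: Proofs of the Main Results

### A.1 Standing Notation

We write $(K*\psi)(m)=\mathbb E\psi(m-\varepsilon)$, and $C_0$ for the continuous real functions vanishing at infinity. Let $\sigma(y)=(1+e^{-y})^{-1}$ and $\zeta(y)=\log(1+e^y)$, so that $\zeta'=\sigma$ and $\sigma'(y)=\sigma(y)\sigma(-y)$.

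For Theorem 2 we rescale to $\beta=1$. Given an interval $[0,u]$ with $u=2h$, put
$$
\chi(y)=\mathbf 1\{y\notin[0,u]\},\qquad \tilde\chi(y)=\sigma(-y)+\sigma(y-u),\qquad \Delta(y)=\sigma'(y)-\sigma'(y-u).
$$
For a density $f$, the integrals $\int\chi f$ and $\int\tilde\chi f$ are the true and smoothed miscoverage. The integral $\int\Delta f$ is the difference of the smoothed densities at the endpoints. The function $\Delta$ is antisymmetric about $h$ and nonnegative on $(-\infty,h]$.

We use [1, Lemma 1] in the following form. If $f$ is bounded and unimodal, the logistic smoothed HDI is unique, and it equals $[0,u]$ exactly when
$$
\int\tilde\chi f=\alpha,\qquad\int\Delta f=0. \tag{4}
$$

### A.2 Auxiliary Lemmas

**Lemma 1 (The maximum principle implies GID).** *Suppose that for every $\psi\in C_0$ with $\mu:=\sup K*\psi>0$ there is a point $m$ with*
$$
(K*\psi)(m)=\mu\le\psi(m). \tag{5}
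$$
*Then $K$ is GID.*

*Proof.* Work in the convolution algebra of finite signed measures, with the total variation norm. Let $A_p=p\delta_0+(1-p)K$, and let $\mathcal P$ be the set of $p\in(0,1]$ for which $A_p$ is invertible. Clearly $1\in\mathcal P$. For $p\in\mathcal P$, put $\nu_p=K*A_p^{-1}$. This measure has total mass one and satisfies (1).

Take $g\in C_0$ with $g\le0$, and put $\psi=A_p^{-1}*g\in C_0$, so that $K*\psi=\nu_p*g$. If this function had a positive supremum $\mu$, then (5) would give
$$
g(m)=p\psi(m)+(1-p)\mu\ge\mu>0,
$$
a contradiction. Hence $\nu_p*g\le0$ for all such $g$, and $\nu_p$ is a probability measure.

The identity $pA_p^{-1}=\delta_0-(1-p)\nu_p$ now gives $\|A_p^{-1}\|\le2/p$. Since $\|A_p-A_{p'}\|\le2|p-p'|$, a Neumann series shows that $(3p/4,p]\subseteq\mathcal P$. Iterating gives $\mathcal P=(0,1]$. ∎

**Lemma 2 (Clean ranks among noisy scores).** *Let $s_1,\dots,s_{n+1}$ be real numbers, let the $\varepsilon_j$ be i.i.d. and symmetric, and put $N_i=\#\{j\ne i:s_j+\varepsilon_j\ge s_i\}$. For every integer $k\ge0$,*
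$$
\sum_{i=1}^{n+1}\mathbb E(k-N_i)_+\le\frac{k(k+1)}2 .
$$

*Proof.* For $i<j$ let $\xi_{ij}$ be independent copies of $\varepsilon$, and set $\xi_{ji}=-\xi_{ij}$. For each fixed $i$, the variables $(\xi_{ij})_{j\ne i}$ are i.i.d. with the law of $\varepsilon$. Thus $N_i'=\#\{j\ne i:s_j+\xi_{ij}\ge s_i\}$ has the same law as $N_i$.

For every pair $\{i,j\}$, at least one of $s_j+\xi_{ij}\ge s_i$ and $s_i+\xi_{ji}\ge s_j$ holds. If $A=\{i:N_i'<k\}$ has $a$ elements, it follows that $\sum_{i\in A}N_i'\ge\binom a2$. Therefore
$$
\sum_i(k-N_i')_+\le ka-\binom a2=\frac{k(k+1)}2-\frac{(k-a)(k-a+1)}2\le\frac{k(k+1)}2 .
$$
Take expectations. ∎

**Lemma 3 (Logistic multipliers).** *Suppose $e^h\ge9$. Let $c=1.05$, $\kappa_0=1.945$ and $w_\kappa=c\tilde\chi-\chi+\kappa\Delta$. For a bounded interval $A$ with endpoints $a\le b$, let*
$$
\mathcal K(A)=\Bigl\{\kappa\in[-\kappa_0,\kappa_0]:\int_Aw_\kappa\ge0\Bigr\}.
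$$
*This set is compact and convex, and the following hold.*

- *(i) If $a\le0$, then $\kappa_0\in\mathcal K(A)$. If $b\ge u$, then $-\kappa_0\in\mathcal K(A)$.*
- *(ii) If $A\subseteq[0,u]$, then $[-c,c]\subseteq\mathcal K(A)$. If $A\subseteq[0,h]$, then also $\kappa_0\in\mathcal K(A)$.*
- *(iii) If $a\le0$ and $h\le b\le u$, then $c\in\mathcal K(A)$.*

*Proof.* The integral is affine in $\kappa$, which gives compactness and convexity. Note that $e^{-u}\le1/81$ and $\sigma(-u)\le1/82$.

(i) By reflection about $h$, it is enough to treat $a\le0$. For $y<0$, put $p=\sigma(-y)\in(1/2,1)$. Using $\sigma'\le\sigma$,
$$
w_{\kappa_0}(y)\ge cp-1+\kappa_0p(1-p)-\frac{\kappa_0-c}{82}.
$$
The polynomial $cp-1+\kappa_0p(1-p)$ is concave, with values $0.01125$ at $p=1/2$ and $0.05$ at $p=1$. The subtracted constant is less than $0.011$. Hence $w_{\kappa_0}\ge0$ on $(-\infty,0)$.

It remains to show that $W(b)=\int_0^bw_{\kappa_0}\ge0$ for $b\ge0$. For $b\le u$, this follows from $\chi=0$ and $\int_0^b\Delta\ge0$. For $b=u+d$ with $d\ge0$, integration gives
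$$
\begin{aligned}
W(b)={}&c\log2-\tfrac{\kappa_0}2+(c-1)d+c[\zeta(-d)-\zeta(-b)]\\
&+\kappa_0[\sigma(-d)-\sigma(-b)]+[\kappa_0\sigma(-u)-c\zeta(-u)].
\end{aligned}
$$
The last bracket is nonnegative because $\zeta(-u)\le e^{-u}\le\frac{82}{81}\sigma(-u)$. Next, $\sigma(-t)\ge\sigma'(t)$ gives $\zeta(-d)-\zeta(-b)\ge\sigma(-d)-\sigma(-b)$. Finally, $\sigma(-b)\le e^{-u}e^{-d}\le\frac2{81}\sigma(-d)$. Writing $x=\sigma(-d)$, we obtain
$$
W(b)\ge-0.245+0.05\,d+2.92\,x .
$$
This is positive if $x\ge0.1$. If $x<0.1$, then $d\ge\log(0.9/x)$, and minimizing over $x>0$ gives
$$
0.05\,d+2.92\,x\ge0.05(1+\log52.56)>0.248.
$$

(ii) On $[0,u]$ we have $\chi=0$ and $|\Delta|\le\tilde\chi$. On $[0,h]$ we also have $\Delta\ge0$.

(iii) We have $\tilde\chi+\Delta\ge\sigma(-y)+\sigma'(y)=1-\sigma(y)^2\ge\sigma(-y)$. Hence
$$
\int_Aw_c\ge\int_0^h\sigma(-y)\,dy-\int_{-\infty}^0\sigma(y)^2dy\ge\Bigl(\log2-\frac19\Bigr)-\Bigl(\log2-\frac12\Bigr)>0. \qquad∎
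$$

### A.3 Proof of Proposition 1

Put $g(t)=\mathbb P(Y\in C+t)$ and $D(t)=\mathbb P(Z\in C+t)=(K*g)(t)$. Since $C$ is closed, the reverse Fatou lemma shows that $g$ is upper semicontinuous. By (1) and (2),
$$
D(0)=p(\nu_p*g)(0)+(1-p)(\nu_p*D)(0)\le p(\nu_p*g)(0)+(1-p)D(0).
$$
Thus $(\nu_p*g)(0)\ge D(0)$ for every $p$.

On a neighborhood of zero where $\mathrm{Re}\,\widehat K>0$, we have $\widehat\nu_p=\widehat K/(p+(1-p)\widehat K)\to1$ as $p\to0$. Hence $\nu_p$ converges weakly to $\delta_0$. The portmanteau theorem gives
$$
g(0)\ge\limsup_{p\to0}(\nu_p*g)(0)\ge D(0).
$$

For the Laplace kernel, $D$ is continuous and $\beta^2D''=D-g$ in the sense of distributions. If $g(0)<D(0)$, then $D-g$ is bounded below by a positive constant near zero. So $D$ is strictly convex there and cannot have a local maximum at zero. ∎

### A.4 Proof of Theorem 1

A smoothed HDI is balanced, so Proposition 1 gives (a)⇒(b). The implication (b)⇒(c) is immediate. Assume (c). By Lemma 1, it suffices to prove (5).

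**Step 1: Encoding a test function.** Let $\psi$ be $C^1$ and supported in $[-R,R]$, where $R\ge1$, and suppose $\mu=\sup K*\psi>0$. Since (5) is invariant under positive scaling, we may assume
$$
v:=\int(\psi')_+=\int(\psi')_-<\min\{\alpha,(1-\alpha)/2\}.
$$
In particular $|\psi|\le v$. For $h>4R$ and $c\in[v,1-v]$, give $Y$ the bounded density
$$
(\psi')_+(y-h)+(\psi')_-(y+h)+\frac{c-v}2\mathbf 1_{[-1,1]}(y)+\frac{1-c-v}{2h^2}\mathbf 1_{[-h^2,h^2]}(y).
$$
Let $g(m)=\Gamma_0(m,h)$. The first two terms contribute
$$
\int_{m-2h}^m(\psi')_++\int_m^{m+2h}(\psi')_-\le v+\psi(m),
$$
and the third contributes at most $c-v$. Both bounds are equalities when $|m|\le h-1$. The fourth term contributes at most $1/h$. Therefore
$$
g\le c+\psi+1/h\ \text{ on }\mathbb R,\qquad g\ge c+\psi\ \text{ on }[-(h-1),h-1]. \tag{6}
$$

**Step 2: Matching the level.** Convolve (6) with $K$, evaluating the lower bound at a fixed maximizer of $K*\psi$. As $h\to\infty$, this gives $\max K*g=c+\mu+o(1)$, uniformly in $c$.

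The maximum is continuous in $c$. For large $h$, it is below $1-\alpha$ at $c=v$ and above $1-\alpha$ at $c=1-v$. Choose $c=c_h$ so that it equals $1-\alpha$. Then $c_h=1-\alpha-\mu+o(1)$.

**Step 3: Using coverage.** The smoothed HDIs of this law have radius at most $h$. By (c), one of them, with center $m_h$, covers $Y$ with probability at least $1-\alpha$. Enlarging its radius to $h$ gives
$$
g(m_h)\ge1-\alpha,\qquad (K*g)(m_h)\ge1-\alpha.
$$
The upper bound in (6) then yields
$$
\psi(m_h)\ge\mu-o(1),\qquad(K*\psi)(m_h)\ge\mu-o(1). \tag{7}
$$
Since $\mu>0$, the points $m_h$ eventually lie in $[-R,R]$. Any limit point satisfies (5).

**Step 4: General test functions.** Approximate $\psi\in C_0$ uniformly by compactly supported $C^1$ functions. The points supplied by Step 3 for the approximants satisfy (7) for $\psi$. They are bounded because $\psi$ vanishes at infinity, and any limit point satisfies (5). ∎

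### A.5 Proof of Theorem 2

**(i)** If $Y$ lies outside $I$, the noise points away from $I$ with probability $1/2$. Thus $\mathbb P(Y\notin I)\le2\,\mathbb P(Z\notin I)\le2\alpha$.

For sharpness, take $h\ge2$ and a small $\tau>0$. Let $Y$ be symmetric, with
$$
|Y|\sim w\,\mathrm{Unif}(h,h+\tau)+4w\sinh(\tau)\,\mathrm{Unif}(h-1,h-\tfrac12)+(1-w-4w\sinh\tau)\,\mathrm{Unif}(0,1).
$$
Put $S=h+Y$ and $x=\cosh m\ge1$. By symmetry of $Y$,
$$
\Gamma_K(m,h)=\mathbb E[\sigma(S+m)+\sigma(S-m)-1]=\mathbb E\frac{\sinh S}{\cosh S+x}.
$$
The only negative values of $S$ lie in $(-\tau,0)$ and have probability $w/2$. Also $S\in(1/2,1)$ with probability $2w\sinh\tau$. Hence
$$
-\frac{\partial\Gamma_K}{\partial x}\ge w\sinh\tau\left[\frac{2\sinh(1/2)}{(\cosh1+x)^2}-\frac1{2(1+x)^2}\right]>0,
$$
because $2\sinh(1/2)>1$ and $(\cosh1+x)^2<2(1+x)^2$. So $m=0$ is the unique maximizer.

As $\tau\to0$ and $h\to\infty$, we have $1-\Gamma_K(0,h)=w/2+o(1)$, uniformly in $w$. Since $2\alpha<1$, some admissible $w=2\alpha+o(1)$ makes this quantity equal to $\alpha$. As $\Gamma_K$ is strictly increasing in the radius, $[-h,h]$ is then the unique smoothed HDI. Its true miscoverage is $w$.

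**(ii) Upper bound.** Translate so that $I=[0,u]$ with $u=2h$. No interval of radius $h$ has logistic mass above $\tanh(h/2)$. Thus $\tanh(h/2)\ge1-\alpha\ge0.8$, so $e^h\ge9$ and Lemma 3 applies.

The nonempty sets $A_\lambda=\{f>\lambda\}$, $\lambda>0$, are nested bounded intervals. We claim that any two of them, $A\subseteq A'$, have a common multiplier in $\mathcal K(A)\cap\mathcal K(A')$. If $\inf A\le0$, take $\kappa_0$. If $\sup A\ge u$, take $-\kappa_0$. Otherwise $A\subseteq(0,u)$, and up to reflection there are three cases.

- If $A'\subseteq[0,u]$, take $\kappa=0$ by Lemma 3(ii).
- If $\inf A'\le0$ and $\sup A'\ge u$, take $\kappa=0$, using Lemma 3(i) and convexity for $A'$.
- If $\inf A'\le0$ and $\sup A'<u$, take $\kappa_0$ when $\sup A'\le h$, and $c$ otherwise.

Pairwise intersecting compact intervals have a common point. So a single $\kappa$ lies in every $\mathcal K(A_\lambda)$. By (4) and Fubini's theorem,
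$$
1.05\,\alpha-\mathbb P(Y\notin I)=\int w_\kappa f=\int_0^\infty\!\!\int_{A_\lambda}w_\kappa\,dy\,d\lambda\ge0 .
$$

**(ii) Lower bound.** Let $\tau=10^{-4}$ and $u\ge20$. Consider
$$
\rho=\frac a\tau\mathbf 1_{[-\tau,0)}+\mathbf 1_{[0,u+4]},\qquad a=\frac{-\int_0^{u+4}\Delta}{\tau^{-1}\int_{-\tau}^0\Delta},
$$
so that $\int\Delta\rho=0$. Direct integration gives the following values, each accurate to within $10^{-3}$ uniformly in $u\ge20$:
$$
a\approx4\sigma(4)-2\approx1.928,\qquad\int\chi\rho=a+4\approx5.928,\qquad\int\tilde\chi\rho\approx\frac a2+\log2+\zeta(4)\approx5.675.
$$
In particular, $\int\chi\rho>1.044\int\tilde\chi\rho$.

The density $f=\rho/(a+u+4)$ is bounded and unimodal. Its smoothed miscoverage is continuous in $u$, exceeds $0.2$ at $u=20$, and tends to zero. It therefore equals $\alpha$ for some $u$. By (4), $[0,u]$ is then the smoothed HDI, and its true miscoverage exceeds $1.044\alpha$. ∎

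### A.6 Proof of Theorem 3

**(i)** Let $s_i=Y_i-u(X_i)$ and define $N_i$ as in Lemma 2. The test response exceeds the upper endpoint exactly when $s_{n+1}>Q_J^+$, that is, when $N_{n+1}<J$.

Put $k=r-1$. Averaging over $J$, using exchangeability, and applying Lemma 2 conditionally on the $s_i$, we get
$$
\mathbb P(N_{n+1}<J)=\frac{\mathbb E(k-N_{n+1})_+}k=\frac{\sum_i\mathbb E(k-N_i)_+}{k(n+1)}\le\frac r{2(n+1)}.
$$
The same bound holds for the lower endpoint, since $r-J$ has the law of $J$ and $-\varepsilon$ has the law of $\varepsilon$. Add the two bounds.

**(ii)** Let $\pi_j=\mathbb P(J=j)$. Given $N_{n+1}=N$, the miscoverage probability is
$$
\Phi(N)=\mathbb P(J>N)+\mathbb P(r-J>n-N).
$$
We have $\sum_{N=0}^n\Phi(N)=r$. The second term of $\Phi$ vanishes for $N\le r-1$, because $n\ge2r-2$.

Fix $1\le i\le r-2$. Let the responses be a uniformly random permutation of $n+1$ numbers. Make those ranked $i,i+1,i+2$ from the top equal, and let all other gaps tend to infinity.

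In the limit, an untied number of rank $j$ has $N=j-1$, and each tied number has $N=i-1+\mathrm{Bin}(2,1/2)$. The miscoverage therefore tends to
$$
\frac{r-\frac14[\Phi(i-1)-2\Phi(i)+\Phi(i+1)]}{n+1}=\frac{r+\frac14(\pi_{i+1}-\pi_i)}{n+1}.
$$
The guarantee forces $\pi_{i+1}\le\pi_i$ for every $i$. Reflecting the responses exchanges $J$ and $r-J$ and gives the reverse inequalities. So $\pi$ must be uniform. ∎

### A.7 Proof of Theorem 4

**(i)** Assume $\eta<\alpha$, since the other case is trivial. We have $(1-\alpha+\eta)n_0>1$ and $Z$ has no atoms, so $h_0>0$ almost surely. Condition on the first $n_0$ observations, and write $D(m)=\Gamma_K(m,\widehat h)$. Then $\int D=2\widehat h$.

**Step 1: Exact balance.** Each candidate has density $D/(2\widehat h)$. Given $m_j=m$, its count is $\mathrm{Bin}(B,D(m))$ and is independent of the other blocks. It is therefore selected with probability $\omega(D(m))$, for a continuous nondecreasing function $\omega$. Thus $\widehat m$ has density $W(D(m))$, where $W(s)=Ms\,\omega(s)/(2\widehat h)$ is bounded and nondecreasing on $[0,1]$.

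The function $H(s)=\int_0^sW$ is convex and $H\circ D$ is integrable. For every $t$,
$$
\int W(D(m))\,[D(m+t)-D(m)]\,dm\le\int[H(D(m+t))-H(D(m))]\,dm=0 .
$$
So $\widehat C$ is conditionally balanced. Applying Proposition 1 and averaging gives the first coverage inequality.

**Step 2: Noisy coverage.** By the Dvoretzky–Kiefer–Wolfowitz inequality [15], the empirical CDF of the first $n_0$ observations is uniformly within $\delta$ of the true CDF with probability at least $1-2e^{-2n_0\delta^2}=1-1/n_0$. Call this event $\mathcal E$.

On $\mathcal E$, the interval found in line 2 has mass at least $p=1-\alpha+\eta-2\delta\ge1-\alpha$. Every $m$ within $\gamma h_0$ of its center therefore has $D(m)\ge p$. Each candidate falls in this range with probability at least $p\gamma/(1+\gamma)\ge(1-\alpha)\gamma/2$. Hence, conditionally on the first $n_0$ observations,
$$
\mathbb E\max_jD(m_j)\ge p-e^{-M(1-\alpha)\gamma/2}.
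$$

Let $\widehat D_j$ be the $j$-th count divided by $B$, and let $j^*$ maximize $D(m_j)$. Then
$$
D(\widehat m)\ge\widehat D_{j^*}-\max_j\bigl(\widehat D_j-D(m_j)\bigr).
$$
Given the candidates, $\widehat D_{j^*}$ has mean $\max_jD(m_j)$. By Hoeffding's lemma, each deviation is sub-Gaussian with variance proxy $1/(4B)$, so their maximum has mean at most $\sqrt{\log M/(2B)}$.

By (3), the conditional noisy coverage on $\mathcal E$ is at least $1-\alpha+1/n_0$. Subtracting $\mathbb P(\mathcal E^c)\le1/n_0$ gives the second coverage inequality.

**Step 3: Length.** On $\mathcal E$, an interval of mass at least $1-\alpha+2\eta$ contains at least $(1-\alpha+\eta)n_0$ of the first $n_0$ observations, because $\eta\ge2\delta$. Thus $2h_0\le L(1-\alpha+2\eta)$.

**(ii)** By Theorem 1, there is a bounded density $f$ for which every smoothed HDI has $Y$-mass below $1-\alpha$. The density of $Z$ is also bounded by $\|f\|_\infty$. Write $L=L(1-\alpha)$.

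There is a $\tau>0$ such that every interval of length at most $L+\tau$ and $Z$-mass at least $1-\alpha-\tau$ has $Y$-mass at most $1-\alpha-\tau$. Otherwise, counterexamples with $\tau\to0$ would remain bounded by tightness, and a limit of them would be a smoothed HDI of $Y$-mass at least $1-\alpha$.

Suppose intervals $C_n$ as in the statement exist, and let $\mu_n$ be the $Z$-mass of $C_n$. Intervals of length $L$ have $Z$-mass at most $1-\alpha$, so
$$
\mu_n\le1-\alpha+\|f\|_\infty\bigl(\mathrm{Len}(C_n)-L\bigr)_+ .
$$
Since $0\le\mu_n\le1$ and $\liminf\mathbb E\mu_n\ge1-\alpha$, it follows that $\mu_n\to1-\alpha$ in probability. The choice of $\tau$ then gives $\limsup\mathbb P(Y_{n+1}\in C_n)\le1-\alpha-\tau$, a contradiction. ∎
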